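\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{Multi-agent Multi-armed Bandit with Heterogeneous Rewards:\\ Heavy Tails Destroy Linear Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine the optimal regret of decentralized multi-agent multi-armed bandits in which $M$ clients with different, heavy-tailed reward distributions seek the arm with the best average mean. Under light tails, the coefficient of $\log T$ in the total regret need not grow with $M$. Under a bounded central moment of order $1+\epsilon$, the best known bound is $O(M\log T)$. We show that almost all of this difference is unavoidable. When local means are unrestricted and the gaps $\Delta_k$ are fixed, the optimal regret for many clients and long horizons is
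\[
(1+o(1))\,\frac{M\log T}{(1+\epsilon)\log M}\sum_k\Delta_k .
\]
The lower bound holds even with a central server, and the upper bound holds on sparse random graphs. More generally, we prove finite-time bounds that give the price of heterogeneity, up to constants, for general tail conditions and every level of heterogeneity. With unrestricted local means, linear speedup is possible if and only if the tail condition enforces an exponential moment. The communication graph adds only $M$ times its expected flooding time, and this term is necessary for every stationary reversible graph process.
\end{abstract}

\section{Introduction}

In the Multi-armed Bandit (MAB) problem, a learner pulls one of $K$ arms in each of $T$ rounds and is judged by its regret against the best arm \cite{lai,auer}. In the cooperative Multi-agent version (MA-MAB), $M$ clients pull arms in parallel and exchange messages. The main promise of cooperation is \emph{linear speedup}: the coefficient of $\log T$ in the total regret does not grow with $M$, so each client pays a $1/M$ share of the cost of exploration.

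One obstacle to this promise is the communication graph. Early work used a fixed connected graph \cite{martinez,zhu}. Later work lets the graph be redrawn in every round \cite{xuklabjan,liu}, and it may then be sparse and disconnected at all times. In these bounds for random graphs, the cost of communication itself grows with the horizon.

The rewards present two further obstacles. The first is heterogeneity. If an arm has different means at different clients and the target is the best average, then no client can find the target alone. Under light tails this does not prevent linear speedup, which is known both for homogeneous rewards \cite{martinez,barnea} and for heterogeneous ones \cite{shishen}. The second obstacle is heavy tails. For a single learner, robust estimators preserve logarithmic regret, and a finite variance already gives the sub-Gaussian rate \cite{bubeck}. Dubey and Pentland \cite{dubey} brought these estimators to homogeneous MA-MAB. Since each obstacle is mild on its own, one might expect the two together to be mild as well.

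Wang and Xu \cite{wangxu} were the first to study them together, on sparse random graphs with power-law degrees. Assuming a bounded central moment of order $1+\epsilon$, they give a regret bound of $O(M\log T)$ for heterogeneous rewards, which shows no speedup. The available lower bounds have order $\log T$ \cite{xulower,liu}, so a factor of $M$ is left open. They also ask how regret depends on the graph dynamics, and whether clients need to pass on information about their neighbors. We address the following question: \emph{How much can heterogeneous clients gain from cooperation, and how does the answer depend on the tails of the rewards and on the dynamics of the graph?}

\subsection{Main Contributions}

We show that heavy tails and heterogeneity together remove nearly all of the gain. In the heterogeneous model of \cite{wangxu}, normalized so that the moment bound is $1$ and the gaps are at most $1$, we attain regret of order
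\begin{equation}\label{eq:headline}
\sum_{k:\Delta_k>0}\Big(\Delta_k^{-1/\epsilon}+\frac{M\Delta_k}{\log(2+M\Delta_k)}\Big)\log T+M\log M
\end{equation}
for all $T\ge\max\{M,K\}$, and we prove that each of the three terms is necessary. For the middle term we find the sharp constant, $1/(1+\epsilon)$ (Theorem~\ref{thm:sharp}). The regret per client thus falls like $1/\log M$ rather than $1/M$. Assuming more finite moments improves only the constant.

The cause is simple. A law with a bounded central moment of order $1+\epsilon$ can put mass of about $d^{-(1+\epsilon)}$ at distance $d$ from its mean. Everything that one client has seen on an arm could therefore consist of outliers, and its true mean could be higher by $d=2M\Delta_k$. That would change the optimal arm. One pull yields only about $(1+\epsilon)\log M$ nats of evidence against this possibility, and no other client can supply any.

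This is one case of a general law (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Suppose that the noise $\xi$ of each reward satisfies $\E\psi(|\xi|)\le1$, and that the local means of each arm have standard deviation at most $B\in[0,\infty]$ across clients. Up to constants, heterogeneity adds to the coefficient of $\log T$, for each suboptimal arm $k$, the largest value of $x/\log(1+\psi(x))$ over $1\le x\le\min\{M\Delta_k,B^2/\Delta_k\}$. For $B=\infty$ and fixed gaps, the optimal coefficient has the following order.
\begin{center}
\begin{tabular}{lcc}
\hline
Tail condition & Growth of $\log\psi(x)$ & Coefficient of $\log T$\\ \hline
One finite moment, of any order $>1$ & $\log x$ & $M/\log M$\\
Lognormal type & $(\log x)^2$ & $M/(\log M)^2$\\
Weibull type, $0<b<1$ & $x^b$ & $M^{1-b}$\\
Exponential or lighter & at least $x$ & $1$\\ \hline
\end{tabular}
\end{center}
The boundary of linear speedup is exactly the classical boundary between light and heavy tails (Corollary~\ref{cor:dichotomy}).

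The upper bounds rest on a new estimator for an average of $M$ means. It has failure probability $O(e^{-\ell})$ even when each client holds far fewer than $\ell$ samples. Our algorithm needs no knowledge of the graph. On any graph process, it pays an additive term of order $M$ times the expected flooding time. For $B=\infty$, this is optimal up to an absolute constant on every stationary reversible process (Theorem~\ref{thm:network}). On the graphs of \cite{wangxu}, the $\log T$ term is unchanged if clients never relay anything (Remark~\ref{rem:relay}).

Section~\ref{sec:model} defines the problem, and Section~\ref{sec:graphs} collects the facts about graphs. Section~\ref{sec:general} treats general tails, and Section~\ref{sec:power} obtains the sharp constant for power laws. Section~\ref{sec:conclusion} lists open problems. Complete proofs are in the Appendix.

\section{Problem Formulation}\label{sec:model}

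We write $[n]=\{1,\dots,n\}$, and $[x]_a$ for the projection of $x$ onto $[-a,a]$. The median of $n$ numbers is the $\lceil n/2\rceil$-th smallest. Logarithms are natural. Throughout, $\epsilon\in(0,1]$, $p=1+\epsilon$ and $q=p/\epsilon$.

There are $M\ge2$ clients, $K\ge2$ arms and a horizon $T\ge K$. In round $t$, client $m$ pulls an arm $k$ and observes a reward with law $\nu_k^m$ and mean $\mu_k^m$. It then exchanges messages with its neighbors in an undirected graph $G_t=([M],E_t)$. Rewards are independent across clients and rounds. The process $(G_t)$ is independent of the rewards and of the clients' internal randomness.

The global mean of arm $k$ is $\mu_k=\frac1M\sum_m\mu_k^m$, and its gap is $\Delta_k=\max_j\mu_j-\mu_k$. We assume that some gap is positive, and write $\Delta_{\min}$ for the smallest positive one. If $n_{m,k}(T)$ counts the pulls of arm $k$ by client $m$, the regret on the instance $\nu=(\nu_k^m)$ is
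\[
R_T(\nu)=\sum_{m=1}^M\sum_{k=1}^K\Delta_k\,\E_\nu n_{m,k}(T).
\]
The bounds of \cite{wangxu} are derived for this sum over clients, although the definition displayed there carries a factor $1/M$.

\begin{assumption}[Tails of the Rewards]\label{as:tail}
For a given convex function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(x)=x^p$ on $[0,1]$ and $\psi(x)\ge x^p$ everywhere, each $X\sim\nu_k^m$ satisfies $\E\psi(|X-\mu_k^m|)\le1$.
\end{assumption}

\begin{assumption}[Heterogeneity and Gaps]\label{as:het}
For a given $B\in[0,\infty]$, each arm satisfies $\frac1M\sum_m(\mu_k^m-\mu_k)^2\le B^2$ and $\Delta_k\le1$.
\end{assumption}

Both assumptions are in force throughout, and $\mathcal M$ is the set of instances that satisfy them. Clients know their own labels and $M,K,T,\psi,B$. The choice $\psi(x)=x^p$ is the reward assumption of \cite{wangxu} after a change of units. Their homogeneous setting is $B=0$, and their heterogeneous setting is $B=\infty$. (One step in their appendix also takes the means to lie in $(0,1)$. Remark~\ref{rem:bounded} covers that case.)

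Our instance-wise lower bounds need a little room inside $\mathcal M$. We call $\nu$ \emph{interior} if $\E\psi(2|X-\mu_k^m|)\le1$ for all $m,k$, if Assumption~\ref{as:het} holds with $B/2$ in place of $B$, and if all gaps are at most $1/4$. For a given policy, $\bar R_T(\Delta)$ denotes the supremum of $R_T$ over the instances in $\mathcal M$ with $\Delta_{\min}\ge\Delta$. A policy, which may depend on $T$, is \emph{consistent} if $R_T(\nu)=o(T^c)$ for all $c>0$ and all $\nu\in\mathcal M$.

The results are expressed through four functions:
\begin{align*}
g(x)&=\log\big(1+\max\{x,\psi(x)\}\big), & \Gamma(x)&=\sup_{0<t\le x}\frac{t}{g(t)},\\
H(\eta)&=\min\{M\eta,\ \eta+B^2/\eta\}, & \Phi(\eta)&=\eta^{-1/\epsilon}+\Gamma(H(\eta)).
\end{align*}
Informally, $g(x)$ bounds the evidence that one pull gives against a shift of order $x$ in a local mean. The quantity $H(\eta)$ is the largest size of local shifts that can produce a global shift of $\eta$. Since $g$ is increasing and $g(t)\le t$ on $[0,1]$, we have $1\le\Gamma(x)\le\Gamma(cx)\le c\,\Gamma(x)$ for $c\ge1$. Also, $H(c\eta)$ and $H(\eta/c)$ are both at most $cH(\eta)$. Hence
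\begin{equation}\label{eq:regular}
\Phi(\eta)/\eta\text{ is nonincreasing},\qquad \Phi(\eta/c)\le c^{1/\epsilon}\Phi(\eta)\quad(c\ge1).
\end{equation}

The next assumption describes the graphs of \cite{wangxu}, without their power-law condition on the weights. We use it only where stated.

\begin{assumption}[Sparse Rank-1 Graph]\label{as:graph}
The weights $h_1,\dots,h_M$ are i.i.d., with a law that does not depend on $M$, has finite mean $\theta$, and is bounded below by $c_h>0$. Given the weights, $\{i,j\}\in E_t$ with probability $\min\{1,h_ih_j/(\theta M)\}$, independently over pairs and rounds.
\end{assumption}

\section{Analyses on Random Graphs}\label{sec:graphs}

This section reduces the graph process to a single quantity. We say that $u$ \emph{reaches} $v$ in rounds $t+1,\dots,t+s$ if there are clients $u=v_0,v_1,\dots,v_s=v$ such that, for each $i$, either $v_i=v_{i-1}$ or $\{v_{i-1},v_i\}\in E_{t+i}$. The \emph{flooding time} $F_t$ is the least $s$ for which every client reaches every other in these rounds. Set
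\[
D_T=\sum_{s=0}^{T-1}\sup_{t\ge0}\P(F_t>s).
\]
For a stationary process, $D_T=\E\min\{F_0,T\}$. The proofs for this section are in Appendix~\ref{app:graphs}.

\subsection{Flooding Time on Sparse Graphs}

\begin{lemma}\label{lem:flood}
Under Assumption~\ref{as:graph}, there are $c,C>0$, depending only on the law of the weights, such that $D_T\le C\log M$ for all $T$ and $D_T\ge c\log M$ for all $T\ge M$.
\end{lemma}

\paragraph{Comparison with prior works}
The delay bound in \cite{wangxu} has order $(\log M)^2$. Logarithmic flooding times are familiar for evolving Erd\H{o}s--R\'enyi graphs \cite{clementi}, and we include a short proof for completeness. Hubs do not change the order, because some client of small weight stays isolated for about $\log M$ rounds.

\subsection{Waiting Time over General Graph Dynamics}

In a \emph{phased protocol} with lengths $L_1,L_2,\ldots\ge0$, a client in phase $r$ works for $L_r$ rounds and then issues a report. It waits until it holds the phase-$r$ reports of all clients, at which point it closes the phase and starts the next. Reports are forwarded to all neighbors from the round after they are issued or received. The next lemma requires no independence between rounds.

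\begin{lemma}\label{lem:wait}
In a phased protocol with deterministic lengths, let $W_r$ be the number of rounds that a given client spends waiting in phases $1,\dots,r$. Then $\E\min\{W_r,T\}\le r^2D_T$.
\end{lemma}

For the lower bound, let $F^v$ be the least $s$ such that all clients reach $v$ in rounds $1,\dots,s$. A stationary process is \emph{reversible} if $(G_1,\dots,G_s)$ and $(G_s,\dots,G_1)$ have the same law for every $s$. Fixed graphs, reversible Markov chains in equilibrium and the graphs of Assumption~\ref{as:graph} are examples.

\begin{lemma}\label{lem:reverse}
For a stationary reversible process, $\E\min\{F^v,T\}\ge D_T/4$ for every client $v$.
\end{lemma}

\section{Rewards with General Tails}\label{sec:general}

\subsection{Algorithm}

Our algorithm is HT-PE (\textbf{H}eavy-\textbf{T}ailed \textbf{P}hased \textbf{E}limination), shown as Algorithm~\ref{alg:pe}. For an accuracy $\eta\in(0,1]$ and a confidence level $\ell\ge1$, define
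\[
n(\eta)=8+\Big\lceil\frac{500^q\,\ell\,\Phi(\eta)}{M\eta}\Big\rceil .
\]
By \eqref{eq:regular}, this is nonincreasing in $\eta$. We have not optimized numerical constants.

\paragraph{Arm selection.}
Phase $r$ aims at accuracy $\eta_r=2^{-r}$. Each client explores every active arm until it has $2n(\eta_r)$ samples of it, counting those from earlier phases. While it waits, it pulls the leader of the previous phase and discards the rewards.

\paragraph{Transmission.}
A report consists of the sender's label, the phase, and one number per active arm. Reports travel as in a phased protocol.

\paragraph{Information update.}
Each active arm is estimated by \textbf{Rule 1}. Let $n=n(\eta)$ and $y=(nM/\ell)^{1/p}$, and let $X_{m,1},\dots,X_{m,2n}$ be the samples of client $m$.

\smallskip\noindent 1) Local estimation: client $m$ reports
\[
Z_m=c_m+\frac1n\sum_{i=n+1}^{2n}[X_{m,i}-c_m]_{2y},\qquad c_m=\operatorname{median}(X_{m,1},\dots,X_{m,n}).
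\]
2) Global estimation: with $J=\eta+B^2/\eta$, every client computes
\[
\hat\mu=Z+\frac1M\sum_{m=1}^M[Z_m-Z]_{6y+2J},\qquad Z=\operatorname{median}(Z_1,\dots,Z_M).
\]
For $B=\infty$, this is the plain average of the reports.

\begin{algorithm}[h]
\caption{HT-PE, as run by each client}\label{alg:pe}
\begin{algorithmic}[1]
\State Set $\ell=\log(3KT^2)$ and $A_1=[K]$, and let $b_0$ be the smallest element of $A_1$
\For{$r=1,2,\dots$}
\State Pull each $k\in A_r$ until it has $2n(\eta_r)$ exploration samples
\State Issue the local estimates of Rule 1 for $\eta=\eta_r$
\State Pull $b_{r-1}$ until all $M$ reports of phase $r$ have arrived
\State Compute $\hat\mu_k$ for $k\in A_r$, and let $b_r$ be the smallest maximizer
\State Set $A_{r+1}=\{k\in A_r:\hat\mu_k\ge\hat\mu_{b_r}-2\eta_r\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:est}
For every arm $k$, every $\eta\in(0,1]$ and every $\ell\ge1$, the estimate of Rule 1 satisfies $\P(|\hat\mu-\mu_k|>\eta)\le3e^{-\ell}$.
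\end{lemma}

\paragraph{Comparison with prior works}
Phased elimination is standard \cite{auerortner,shishen}, and so is truncation around a preliminary estimate \cite{catoni,lugosi}. The difficulty here is that $n$ can be much smaller than $\ell$, a range in which a single sample of size $n$ admits no sub-Gaussian estimator under a variance bound \cite{devroye}. Averaging the error bounds of local median-of-means estimates, as in \cite{wangxu}, gains nothing from $M$. Rule 1 instead clips at a level set by the \emph{total} sample size $nM$. Some medians may be far from their means, and the proof controls them jointly through the product of the values $\psi(|c_m-\mu_k^m|)$.

\subsection{Regret Analyses}

\begin{theorem}[Upper bound]\label{thm:upper}
For every graph process and every $\nu\in\mathcal M$, HT-PE satisfies
\[
R_T(\nu)\le2\cdot4000^q\log(3KT^2)\sum_{k:\Delta_k>0}\Phi(\Delta_k)+M\Big(1+18\sum_k\Delta_k+24D_T\Big).
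\]
\end{theorem}

\begin{proof}[Proof Sketch]
The active sets depend only on the samples, and the graph decides only when clients learn them. By Lemma~\ref{lem:est}, arm $k$ is explored only while $\eta_r\ge\Delta_k/8$. A waiting round in phase $r$ costs $O(2^{-r})$, which absorbs the factor $r^2$ of Lemma~\ref{lem:wait}. See Appendix~\ref{app:upper}.
\end{proof}

The matching lower bound holds at each interior instance and each horizon. It is stated in terms of
\begin{equation}\label{eq:Lambda}
\Lambda=\log\frac{MT\Delta_{\min}}{8\bar R_T(\Delta_{\min})} .
\end{equation}
If a policy guarantees $\bar R_T(\Delta_{\min})\le MT^{c}$ with $c<1$, then $\Lambda\ge(1-c)\log T-\log(8/\Delta_{\min})$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\nu$ be interior. The following hold for every policy, even if all clients see all rewards at once.
\begin{enumerate}
\item[(a)] $R_T(\nu)\ge\frac{\Lambda}{64}\sum_{k:\Delta_k>0}\Gamma(H(\Delta_k))$.
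\item[(b)] Suppose that $\psi(x)=x^p$, or that $\epsilon=1$ and every reward of $\nu$ equals its mean plus or minus $1/2$ with equal probabilities. Then $R_T(\nu)\ge\frac{\Lambda}{2\cdot8^q}\sum_{k:\Delta_k>0}\Phi(\Delta_k)$.
\end{enumerate}
For a consistent policy, $\Lambda$ may be replaced by $(1-o(1))\log T$ as $T\to\infty$.
\end{theorem}

\begin{proof}[Proof Sketch]
Take the $j$ clients that pull arm $k$ least, and raise their means by $d=2M\Delta_k/j$. The new law keeps the old one as a component of weight $e^{-g(2d)}$ and puts the remaining mass near the new mean. Each pull then carries at most $g(2d)$ nats. A change of measure and the best choice of $j$ give (a). See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}[Linear speedup requires light tails]\label{cor:dichotomy}
Let $B=\infty$, fix $K$ and the gaps, and suppose that $\sup_TD_T<\infty$ for each $M$. At every interior instance with these gaps, the infimum of $\limsup_{T}R_T/\log T$ over consistent policies is $\Theta(\Gamma(M))$. It stays bounded as $M\to\infty$ if and only if every law allowed by Assumption~\ref{as:tail} has a finite moment generating function near zero.
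\end{corollary}

The dependence on the graph in Theorem~\ref{thm:upper} is also unavoidable.

\begin{theorem}[Cost of the graph]\label{thm:network}
Let $B=\infty$. On a stationary graph process, every policy has $\bar R_T(1/4)\ge D_T/8$. If the process is also reversible, every policy has $\bar R_T(1/4)\ge MD_T/32$.
\end{theorem}

\begin{proof}[Proof Sketch]
As in additive secret sharing, we mask the local means with large random numbers that sum to zero. A client then learns almost nothing about the global mean until it has heard from everyone. Lemma~\ref{lem:reverse} relates this time to $D_T$. See Appendix~\ref{app:network}.
\end{proof}

\begin{remark}[Graph dynamics]
For $B=\infty$ and a stationary process, some policy has $\bar R_T(\Delta)=O(\log T)$ for all $\Delta>0$ if and only if $\E\min\{F_0,T\}=O(\log T)$. For example, let the graph be complete at the epochs of a stationary renewal process and empty otherwise. If the time between epochs has a tail of order $t^{-a}$ with $1<a<2$, then $\P(F_0>s)$ has order $s^{1-a}$, and the optimal growth of $\bar R_T(1/4)$ is $MT^{2-a}$.
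\end{remark}

\begin{remark}[Bounded heterogeneity]\label{rem:bounded}
If $B\le1$, then $\Phi(\Delta)=O(\Delta^{-1/\epsilon})$ and linear speedup holds. This covers means known to lie in $[0,1]$. It also covers the homogeneous setting, where the coefficient of $\log T$ in \cite{wangxu} is about $M^{1-1/\alpha}$ for degree exponent $\alpha$. For $\psi(x)=x^2$, any finite $B$ and $M\ge1+B^2/\Delta^2$,
\[
\Phi(\Delta)=\Theta\Big(\frac1\Delta\Big[1+\frac{B^2}{\log(2+B^2/\Delta)}\Big]\Big).
\]
So the variance between clients acts like additional noise, up to a logarithm. Under an exponential moment it has no effect on the order of $\Phi$. No policy can adapt to an unknown $B$, since Theorem~\ref{thm:lower} applies even when the clients happen to be identical.
\end{remark}

\begin{remark}[No relaying]\label{rem:relay}
Suppose that each client transmits only its own reports. Lemma~\ref{lem:wait} and Theorem~\ref{thm:upper} then hold with the same proofs, with $F_t$ replaced by the time until every pair has been adjacent. Under Assumption~\ref{as:graph}, this time exceeds $s$ with probability at most $M^2e^{-\kappa s/M}$, where $\kappa=\min\{1,c_h^2/\theta\}$. The graph term becomes $O(M^2\log M)$, and the $\log T$ term is unchanged.
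\end{remark}

\paragraph{Comparison with existing work}
For rewards in $[0,1]$ on random subgraphs of a fixed graph, Liu, Qiu, Yang and Xu \cite{liu} obtain the centralized regret plus a graph term proportional to $\log T$. In that setting our graph term is bounded in $T$, although relayed reports are larger than their gossip messages. The lower bounds of \cite{xulower,liu} identify the order in $T$ but do not show a loss of speedup. For a single learner, exact constants are known under moment conditions \cite{agrawal,baudry} and for general product models \cite{evalues}. The centered condition in Assumption~\ref{as:tail} follows \cite{baudry}. The impossibility results of \cite{ashutosh} concern unknown moment bounds, whereas here the bound is known.

\section{Rewards with Power-Law Tails}\label{sec:power}

In this section Assumption~\ref{as:graph} holds, $B=\infty$, and $\psi(x)=\max\{x^p,x^\beta\}$ for some $\beta\ge p$. The model of \cite{wangxu} is the case $\beta=1+\epsilon$. Here $\Gamma(x)=\Theta(1+x/\log(2+x))$. For $T\ge M$, the term $M\sum_k\Delta_k$ in Theorem~\ref{thm:upper} is therefore dominated by the $\log T$ term, and Lemma~\ref{lem:flood} gives \eqref{eq:headline}. For $\beta=1+\epsilon$, Theorems~\ref{thm:lower}(b) and~\ref{thm:network} show that each term of \eqref{eq:headline} is necessary. We now find the leading constant.

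\subsection{Algorithm}

A median can be misled when only half of a sample consists of outliers, whereas the lower bound uses samples in which every point is an outlier. To recover this factor, each client checks that nearly all of its sample agrees with its median. HT-SPE (\textbf{S}creened PE, Algorithm~\ref{alg:spe} in the Appendix) puts one such screening phase before HT-PE. For large $M$, let
\begin{gather*}
\gamma=(\log M)^{-1/2},\qquad y=M^{1/4},\qquad \eta_0=4M^{-\gamma},\qquad \ell_0=\log(3KT),\\
n=\Big\lceil\frac{\ell_0+1}{\beta(1-4\gamma)\log M}\Big\rceil,\qquad n'=\lceil\gamma n\rceil .
\end{gather*}

\paragraph{Arm selection.}
Every client pulls every arm $n+n'$ times.

\paragraph{Information update.}
The clients apply \textbf{Rule 2}.

\smallskip\noindent 1) Local estimation: for each arm, let $c_m$ be the median of the first $n$ samples. The client \emph{passes} if at least $(1-\gamma)n$ of these samples lie within $y/2$ of $c_m$. It reports whether it passed, together with $Z_m=c_m+\frac1{n'}\sum_{i=n+1}^{n+n'}[X_{m,i}-c_m]_{2y}$.

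\smallskip\noindent 2) Global estimation: let $\hat\mu_k$ be the average of the reports for arm $k$. If all clients pass on all arms, keep the arms with $\hat\mu_k\ge\max_j\hat\mu_j-2\eta_0$. Otherwise keep all arms.

\subsection{Regret Analysis}

\begin{theorem}[Sharp constant]\label{thm:sharp}
In the setting of this section, the following hold.
\begin{enumerate}
\item[(a)] For every policy, every interior $\nu$, every client $m$ and every suboptimal arm $k$,
\[
\E_\nu n_{m,k}(T)\ge\frac{\Lambda}{\log(1+M^\beta)} .
\]
\item[(b)] Fix $K$ and $\Delta_0>0$, and let $M\to\infty$. Uniformly over $T$ with $\log T\ge(\log M)^3$ and over $\nu\in\mathcal M$ with $\Delta_{\min}\ge\Delta_0$, HT-SPE satisfies
\[
R_T(\nu)\le(1+o(1))\frac{M\log T}{\beta\log M}\sum_k\Delta_k .
\]
\end{enumerate}
In the limit of (b), every policy with $\bar R_T(\Delta_0)\le MT^{o(1)}$ satisfies the reverse inequality, with $1-o(1)$, at every interior instance with $\Delta_{\min}\ge\Delta_0$.
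\end{theorem}

\begin{proof}[Proof Sketch]
For (a), shift the mean of client $m$ alone. For (b), a client passes with an error larger than $t\ge y$ with probability at most $t^{-(1-o(1))\beta n}$. With probability $1-O(1/T)$, the product of all such errors, and hence their sum, is at most $M^{1-\gamma}$. The screening phase then removes every suboptimal arm. See Appendix~\ref{app:sharp}.
\end{proof}

\paragraph{Comparison with existing work}
At fixed gaps, the order $M\log T$ given in \cite{wangxu} can be improved by a factor of order $\log M$, and by no more. The limit is statistical. The proof of (a) also applies to a central server, and the leading term in (b) does not depend on the degree distribution.

\section{Conclusion and Future Work}\label{sec:conclusion}

The value of cooperation among heterogeneous clients is decided by the tails of their rewards. An exponential moment gives linear speedup at every level of heterogeneity. A polynomial moment gives only a logarithmic speedup, unless a bound on the heterogeneity is known in advance. The graph enters through a separate additive term, given by its flooding time.

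Several questions remain. We have shown that the graph term is optimal only for $B=\infty$, and for finite $B$ a client may not need to hear from everyone. Our reports carry labels, and it would be useful to obtain the same rates with anonymous gossip. Finally, the mechanism behind the lower bound is not specific to bandits, so it is natural to look for it in high-confidence federated optimization.

\appendix

\section{Pseudo Code}

\begin{algorithm}[H]
\caption{HT-SPE, as run by each client}\label{alg:spe}
\begin{algorithmic}[1]
\State Pull each arm $n+n'$ times, and issue the report of Rule 2
\State Pull arm $1$ until all $M$ reports have arrived
\State Let $A_1$ be the set of arms kept by Rule 2
\State Run Algorithm~\ref{alg:pe} from this set $A_1$, with fresh samples
\end{algorithmic}
\end{algorithm}

\section{Proof for Section~\ref{sec:graphs}}\label{app:graphs}

\subsection{Proof of Lemma~\ref{lem:flood}}

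\textbf{Upper bound.} Condition on the weights. Each edge is present with probability at least $\kappa/M$, where $\kappa=\min\{1,c_h^2/\theta\}$. Fix a source, let $x$ be the number of clients it has reached, and consider the potential $U=M/x-1$.

In the next round, the other $M-x$ clients are reached independently, each with probability at least $1-e^{-\kappa x/M}\ge\pi:=\kappa x/(2M)$. Their number thus dominates $Y\sim\mathrm{Bin}(M-x,\pi)$. For $x<M$, let $Y'\sim\mathrm{Bin}(M-x-1,\pi)$. Jensen's inequality gives
\[
\E\frac{Y}{x+Y}=(M-x)\pi\,\E\frac1{x+1+Y'}\ge\frac{(M-x)\pi}{x+1+M\pi}\ge\frac{(M-x)\pi}{5x/2}.
\]
So $U$ decreases in expectation by at least $\frac Mx\E\frac Y{x+Y}\ge\kappa U/5$. Initially $U\le M$, and $U\ge1/M$ until all clients are reached. Markov's inequality and a union bound over sources give $\P(F_t>s)\le M^3e^{-\kappa s/5}$. Hence $D_T\le1+(15\log M+5)/\kappa$.

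\smallskip\noindent\textbf{Lower bound.} Since $D_T\ge1$, we may take $M$ large. Call a client light if its weight is at most $2\theta$. Because the weights have finite mean $\theta$, with probability tending to one there are at least $M/3$ light clients, $\sum_jh_j\le2\theta M$, and $\max_jh_j\le M/4$. Condition on such weights.

The edge probabilities at a light client $i$ are at most $1/2$ and sum to at most $4\theta$. Let $s=\lfloor(\log M)/(16\theta)\rfloor$, and let $I_i$ be the event that $i$ is isolated in rounds $1,\dots,s$. Then $\P(I_i)\ge e^{-8\theta s}\ge M^{-1/2}$. For distinct light clients,
\[
\P(I_i\cap I_j)\le(1-4\theta/M)^{-s}\P(I_i)\P(I_j)=(1+o(1))\P(I_i)\P(I_j).
\]
The number $N$ of these events that occur thus has $\E N\to\infty$ and $\E N^2\le\E N+(1+o(1))(\E N)^2$. So $\P(N>0)\to1$. Therefore $\P(F_0>s)\to1$, and $D_T\ge(s+1)\P(F_0>s)$ for $T\ge M$. \qed

\subsection{Proof of Lemma~\ref{lem:wait}}

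Fix an integer $s\ge0$, and let $t_i=L_1+\dots+L_i+(i-1)s$. These times are deterministic. With probability at least $1-r\sup_t\P(F_t>s)$, we have $F_{t_i}\le s$ for all $i\le r$.

On this event, induction on $i$ shows that all phase-$i$ reports are issued by the end of round $t_i$, and that all clients close phase $i$ by the end of round $t_i+s$. A client works for exactly $L_1+\dots+L_r$ rounds before it closes phase $r$, so $W_r\le rs$. Hence
\[
\E\min\{W_r,T\}\le\sum_{j=0}^{T-1}\P\big(W_r>r\lfloor j/r\rfloor\big)\le r\sum_{s=0}^{T-1}r\sup_t\P(F_t>s)=r^2D_T .
\]
\qed

\subsection{Proof of Lemma~\ref{lem:reverse}}

Reversing the order of the graphs turns a path into $v$ into a path out of $v$. So $v$ reaches all clients in rounds $s+1,\dots,2s$ with probability $\P(F^v\le s)$. If this happens and $F^v\le s$, then $F_0\le2s$. Thus $\P(F_0>2s)\le2\P(F^v>s)$, and
\[
D_T\le\sum_{j=0}^{T-1}2\P(F^v>\lfloor j/2\rfloor)\le4\,\E\min\{F^v,T\}.
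\]
\qed

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

Fix an arm. Write $\mu_m$ for its local means, $\mu$ for their average, and $e_m=|c_m-\mu_m|$. We first prove two tools, which are also used for Theorem~\ref{thm:sharp}.

\begin{lemma}\label{lem:product}
Let $v_0\ge1$ and $0<a<b$. Let $V_1,\dots,V_M$ be independent, with values in $\{1\}\cup(v_0,\infty)$, and with $\P(V_m>t)\le t^{-b}$ for $t\ge v_0$. Then, with probability at least $1-e^{-\ell}$,
\[
a\sum_m\log V_m\le\ell+\frac b{b-a}Mv_0^{a-b}.
\]
\end{lemma}

\begin{proof}
We have
\[
\E[V_m^a;V_m>v_0]=v_0^a\P(V_m>v_0)+\int_{v_0}^\infty at^{a-1}\P(V_m>t)\,dt\le\frac b{b-a}v_0^{a-b}.
\]
So $\E\prod_mV_m^a\le\exp\big(\frac b{b-a}Mv_0^{a-b}\big)$, and Markov's inequality applies.
\end{proof}

\begin{lemma}\label{lem:clip}
Fix $y>0$ and centers $c_1,\dots,c_M$. Let $Z_m$ be the average of $c_m+[X-c_m]_{2y}$ over $n$ fresh samples $X$ of client $m$, and let $z=\ell/(nM)$. Then $|Z_m-\mu_m|\le3\max\{e_m,y\}$ for all $m$. Moreover, with probability at least $1-2e^{-\ell}$,
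\[
\frac1M\Big|\sum_{m:e_m\le y}(Z_m-\mu_m)\Big|\le y^{-\epsilon}+\sqrt{6y^{1-\epsilon}z}+3yz .
\]
\end{lemma}

\begin{proof}
The first claim follows from $|Z_m-c_m|\le2y$. Now let $e_m\le y$. Then $Y=c_m+[X-c_m]_{2y}$ is the projection of $X$ onto an interval of length $4y$ that contains $[\mu_m-y,\mu_m+y]$. Since $\E|X-\mu_m|^p\le1$,
\[
|\E Y-\mu_m|\le\E(|X-\mu_m|-y)_+\le y^{-\epsilon},\qquad
\operatorname{Var}Y\le\E\min\{|X-\mu_m|,3y\}^2\le3y^{1-\epsilon}.
\]
Also $|Y-\E Y|\le4y$. There are at most $nM$ such variables, and they are independent. By Bernstein's inequality, their centered sum is at most $\sqrt{6nMy^{1-\epsilon}\ell}+\frac83y\ell$ in absolute value, with probability at least $1-2e^{-\ell}$. Divide by $nM$ and add the bias.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Let $z=\ell/(nM)$ and $H=H(\eta)=\min\{M\eta,J\}$. The choice of $n$ gives
\begin{equation}\label{eq:z}
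z^{1/q}\le\frac\eta{500},\qquad z\,\Gamma(H)\le\frac\eta{500},\qquad y=z^{-1/p}\ge500,\qquad y^{-\epsilon}=yz=z^{1/q}.
\end{equation}
Call client $m$ \emph{bad} if $e_m>y$, and \emph{good} otherwise.

\smallskip\noindent\textbf{Step 1: the bad clients.}
Let $V_m=\psi(e_m)$ for bad $m$, and $V_m=1$ otherwise. The function $\psi$ is strictly increasing. If $\psi(e_m)>t$, then at least $n/2$ of the first $n$ samples have $\psi(|X-\mu_m|)>t$. For $t\ge\psi(y)\ge16$, Markov's inequality and a union bound over subsets therefore give
\[
\P(V_m>t)\le2^nt^{-n/2}\le t^{-n/4}.
\]
Apply Lemma~\ref{lem:product} with $v_0=\psi(y)\ge1/z$, $b=n/4$ and $a=n/8\ge1$. Its last term is at most $2Mz=2\ell/n\le\ell$. So, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:bad}
\sum_{m\text{ bad}}\log\psi(e_m)\le16\ell/n=16Mz .
\end{equation}

Assume \eqref{eq:bad}. Each summand exceeds $1$, so there are at most $16Mz<M/4$ bad clients. For a bad client,
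\[
\min\{e_m,H\}\le\Gamma(H)\,g(e_m)\le2\Gamma(H)\log\psi(e_m).
\]
By \eqref{eq:z} and \eqref{eq:bad}, the sum of $\min\{e_m,H\}$ over bad clients is at most $32M\eta/500$. If $H=M\eta$, this is less than $H$, so every bad client has $e_m<H$. Otherwise $H=J$. In both cases,
\begin{equation}\label{eq:badsum}
\frac1M\sum_{m\text{ bad}}\min\{e_m,J\}\le\frac{32\eta}{500}.
\end{equation}

\noindent\textbf{Step 2: the good clients.}
Condition on the centers and apply Lemma~\ref{lem:clip}. By \eqref{eq:z}, with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:good}
\frac1M\Big|\sum_{m\text{ good}}(Z_m-\mu_m)\Big|\le7z^{1/q}\le\frac{7\eta}{500}.
\end{equation}
Assume this as well. If $B=\infty$, then $J=\infty$, and each bad client has $|Z_m-\mu_m|\le3e_m$. So $|\hat\mu-\mu|\le(7+96)\eta/500\le\eta$.

\smallskip\noindent\textbf{Step 3: finite $B$.}
At most $M/4$ clients have $|\mu_m-\mu|>2B$, and fewer than $M/4$ are bad. So more than half of the reports lie within $3y+2B$ of $\mu$, and their median $Z$ does too. Since $2B\le J$, the interval of radius $6y+2J$ around $Z$ contains the interval of radius $3y+J$ around $\mu$. Let $\Pi$ be the projection onto the former, so that $\hat\mu=\frac1M\sum_m\Pi Z_m$.

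Put $o_m=(|\mu_m-\mu|-J)_+$. Then $o_m\le(\mu_m-\mu)^2/(4J)$, so the average of the $o_m$ is at most $B^2/(4J)\le\eta/4$. A good client has $|\Pi Z_m-Z_m|\le o_m$. A bad client has
\begin{align*}
|\Pi Z_m-\mu_m|&\le|\Pi Z_m-\Pi\mu_m|+o_m\le\min\{3e_m,12y+4J\}+o_m\\
&\le12y+4\min\{e_m,J\}+o_m .
\end{align*}
Summing over clients and using \eqref{eq:z}, \eqref{eq:badsum} and \eqref{eq:good}, we obtain
\[
|\hat\mu-\mu|\le\frac{7\eta}{500}+12y\cdot16z+\frac{128\eta}{500}+\frac\eta4\le\Big(\frac{327}{500}+\frac14\Big)\eta\le\eta. \qedhere
\]
\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Draw in advance a table of the successive exploration rewards of every client and arm. Rule 1, applied to this table, defines an estimate for every arm and phase. The sets $A_r$, the leaders $b_r$ and the number of exploration rounds in each phase are functions of the table, and they are the same for all clients. Given the table, HT-PE is therefore a phased protocol with deterministic lengths.

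To close phase $r+1$, a client needs a report issued by another client after that client closed phase $r$, and delivery takes at least one round. So at most $T$ phases are closed by round $T$. Let $\mathcal E$ be the event that, for all arms and all $r\le T$, the phase-$r$ estimate has error at most $\eta_r$. It depends only on the table. By Lemma~\ref{lem:est}, $\P(\mathcal E^c)\le3KTe^{-\ell}=1/T$, so $\mathcal E^c$ contributes at most $M$ to the regret.

On $\mathcal E$, no optimal arm is eliminated, $\Delta_{b_r}\le2\eta_r$, and every $k\in A_{r+1}$ has $\Delta_k\le4\eta_r$. Thus $k\in A_r$ implies $\eta_r\ge\Delta_k/8$, which also holds for $r=1$. Each client explores a suboptimal arm $k$ at most $2n(\Delta_k/8)$ times. By \eqref{eq:regular}, the total cost of exploring $k$ is at most
\[
2M\Delta_k\,n(\Delta_k/8)\le18M\Delta_k+16\cdot500^q\ell\,\Phi(\Delta_k/8)\le18M\Delta_k+2\cdot4000^q\ell\,\Phi(\Delta_k).
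\]
On $\mathcal E$, a waiting round in phase $r$ costs $\Delta_{b_{r-1}}\le2^{2-r}$. By Lemma~\ref{lem:wait}, applied conditionally on the table, the expected cost of waiting is at most $M\sum_{r\ge1}2^{2-r}r^2D_T=24MD_T$. Adding the three contributions proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:shift}
Let $P$ have mean $\mu$ and satisfy $\E_P\psi(2|X-\mu|)\le1$, and let $d>0$. There is a law $Q$ with mean $\mu+d$ that satisfies Assumption~\ref{as:tail} and has $\KL(P,Q)\le g(2d)$. If $\psi(x)=x^p$, there is also such a law with $\KL(P,Q)\le(4d)^q$.
\end{lemma}

\begin{proof}
For $u>0$, let
\[
Q=\frac1{1+u}P+\frac u{1+u}\delta_{\mu+d+d/u}.
\]
Its mean is $\mu+d$, and $Q\ge P/(1+u)$ gives $\KL(P,Q)\le\log(1+u)$. By convexity, $\E_P\psi(|X-\mu-d|)\le(1+\psi(2d))/2$. So $Q$ satisfies Assumption~\ref{as:tail} whenever
\begin{equation}\label{eq:admissible}
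\tfrac12\psi(2d)+u\,\psi(d/u)\le\tfrac12+u .
\end{equation}
For $u=\max\{2d,\psi(2d)\}$, each term on the left is at most $u/2$. This proves the first claim.

For $\psi(x)=x^p$, take $u=(4d)^q$. Then $u\,\psi(d/u)=4^{-p}\le1/4$. The term $\frac12(2d)^p$ is at most $1/4$ if $d\le1/4$. It is at most $u$ if $d>1/4$, because $q\ge p$. So \eqref{eq:admissible} holds again.
\end{proof}

\noindent\textbf{Change of measure.}
We may assume $\Lambda>0$. Fix a suboptimal arm $k$, and write $\Delta=\Delta_k$, $N_m=\E_\nu n_{m,k}(T)$ and $N=\sum_mN_m$. Suppose that $\lambda\in\mathcal M$ differs from $\nu$ only on arm $k$, whose global mean it raises by exactly $2\Delta$. Under $\lambda$, arm $k$ is optimal and all other gaps lie in $[\Delta,1/2]$.

Let $E$ be the event that arm $k$ is pulled at least $MT/2$ times in total. We use the Bretagnolle--Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\KL(P,Q)}$ and the chain rule for bandit histories \cite[Theorem 14.2 and Lemma 15.1]{book}. They give
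\[
R_T(\nu)+R_T(\lambda)\ge\frac{MT\Delta}2\big(\P_\nu(E)+\P_\lambda(E^c)\big)\ge\frac{MT\Delta}4\exp\Big(-\sum_mN_m\KL(\nu_k^m,\lambda_k^m)\Big).
\]
The left side is at most $2\bar R_T(\Delta_{\min})$, so
\begin{equation}\label{eq:info}
\sum_mN_m\KL(\nu_k^m,\lambda_k^m)\ge\Lambda .
\end{equation}

\noindent\textbf{Proof of (a).}
For $j\in[M]$, apply Lemma~\ref{lem:shift} with $d_j=2M\Delta/j$ to the $j$ clients with the smallest $N_m$. The vector of shifts has standard deviation at most $\sqrt{2\Delta d_j}$, and zero if $j=M$. Since $\nu$ is interior, the new instance lies in $\mathcal M$ if $j=M$ or $d_j\le B^2/(8\Delta)$. For such $j$, \eqref{eq:info} gives $\frac jMN\,g(2d_j)\ge\Lambda$, that is,
\begin{equation}\label{eq:j}
N\Delta\ge\frac\Lambda4\cdot\frac{2d_j}{g(2d_j)} .
\end{equation}
For $j=M$ we have $2d_j=4\Delta\le1$, so $N\Delta\ge\Lambda/4$.

Write $H=H(\Delta)$. We claim that $N\Delta\ge\frac\Lambda8\,x/g(x)$ for all $0<x\le H/8$. If $x\le1$, then $x/g(x)\le2$ and the claim follows from the case $j=M$. If $x>1$, then $4\Delta\le x\le M\Delta$. So $j=\lceil4M\Delta/x\rceil$ lies in $[M]$ and satisfies $x/2\le2d_j\le x$. Moreover, $H>8$ forces $B^2/\Delta>\Delta$, whence $d_j\le H/16\le B^2/(8\Delta)$. Now \eqref{eq:j} proves the claim. Taking the supremum over $x$ yields
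\[
N\Delta\ge\frac\Lambda8\Gamma(H/8)\ge\frac\Lambda{64}\Gamma(H),
\]
and summing over $k$ proves (a).

\smallskip\noindent\textbf{Proof of (b).}
Since $8^q\ge64$, it suffices to show that $N\Delta\ge8^{-q}\Lambda\Delta^{-1/\epsilon}$ and to average this with the last display. If $\psi(x)=x^p$, shift every client by $2\Delta$ using the second part of Lemma~\ref{lem:shift}. Then \eqref{eq:info} gives $N(8\Delta)^q\ge\Lambda$, as required.

In the other case $q=2$. For $\Delta>1/8$, the bound follows from $N\Delta\ge\Lambda/4$. For $\Delta\le1/8$, give the upper of the two reward values probability $1/2+2\Delta$ at every client. This raises each mean by $2\Delta$ and keeps all rewards within $1$ of their mean, so the new instance lies in $\mathcal M$. The divergence per pull is $-\frac12\log(1-16\Delta^2)\le16\Delta^2$, and \eqref{eq:info} gives $N\Delta\ge\Lambda/(16\Delta)$.

\smallskip\noindent\textbf{Consistent policies.}
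Each alternative above is determined by an arm, a set of clients and one of three constructions. They form a finite family that does not depend on $T$. In \eqref{eq:Lambda}, we may thus replace $\bar R_T$ by the largest regret over $\nu$ and this family. For a consistent policy, that is at most $T^{o(1)}$. \qed

\subsection{Proof of Corollary~\ref{cor:dichotomy}}

By Theorem~\ref{thm:upper}, HT-PE is consistent. Here $H(\Delta)=M\Delta$, and $\Delta\,\Gamma(M)\le\Gamma(M\Delta)\le\Gamma(M)$. Since $\Gamma\ge1$, Theorems~\ref{thm:upper} and~\ref{thm:lower}(a) give the order $\Theta(\Gamma(M))$.

The function $\Gamma$ is bounded exactly when $\liminf_{x\to\infty}x^{-1}\log\psi(x)>0$. In that case Assumption~\ref{as:tail} implies an exponential moment. Otherwise, choose $x_j\ge j^2$ with $x_j^{-1}\log\psi(x_j)\to0$. Put mass $2^{-j-1}/\psi(x_j)$ at each of $\pm x_j$ for $j\ge1$, and the remaining mass at $0$. This law has mean zero and $\E\psi(|X|)=1$. For every $t\ne0$, it has $\E e^{tX}\ge\sup_j2^{-j-1}e^{|t|x_j}/\psi(x_j)=\infty$. \qed

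\subsection{Proof of Theorem~\ref{thm:network}}\label{app:network}

Let $\sigma$ be a uniform random sign, and let $\zeta_1,\dots,\zeta_M$ be independent standard Gaussians with average $\bar\zeta$. For $\tau>0$, put $\xi_m=\sigma/4+\tau(\zeta_m-\bar\zeta)$. Consider the random instance with constant rewards in which arm $1$ pays $0$, arm $2$ pays $\xi_m$ to client $m$, and all other arms pay $-1/4$. Arm $2$ has global mean $\sigma/4$. So the instance lies in $\mathcal M$, and its positive gaps are at least $1/4$.

For a nonempty proper subset $S$ of $[M]$, the covariance matrix of $(\zeta_m-\bar\zeta)_{m\in S}$ has smallest eigenvalue $1-|S|/M>0$. Hence the total variation distance between the laws of $(\xi_m)_{m\in S}$ given $\sigma=1$ and given $\sigma=-1$ tends to zero as $\tau\to\infty$. Let $\delta_\tau$ be its maximum over the finitely many $S$.

Condition on the graphs and on the clients' internal randomness. In a round $t\le F^v$, the action of $v$ depends on the instance only through $(\xi_m)_{m\in S}$, where $S$ is the proper subset of clients that reach $v$ in rounds $1,\dots,t-1$. Pulling arm $2$ costs $1/4$ if $\sigma=-1$, and pulling any other arm costs at least $1/4$ if $\sigma=1$. The expected cost of this round is therefore at least $(1-\delta_\tau)/8$. Summing, and letting $\tau\to\infty$, gives
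\[
\bar R_T(1/4)\ge\frac18\sum_v\E\min\{F^v,T\}.
\]
Since $F_0=\max_vF^v$, the sum is at least $D_T$. For a reversible process it is at least $MD_T/4$, by Lemma~\ref{lem:reverse}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\textbf{Proof of (a) and of the final claim.}
Apply Lemma~\ref{lem:shift} to client $m$ alone, with $d=2M\Delta_k\le M/2$. The divergence per pull is at most $g(M)=\log(1+M^\beta)$, so \eqref{eq:info} gives (a). If $\bar R_T(\Delta_0)\le MT^{o(1)}$, then $\Lambda\ge(1-o(1))\log T$. Multiplying (a) by $\Delta_k$ and summing over $m$ and $k$ gives the final claim.

\smallskip\noindent\textbf{Proof of (b).}
Every inequality below holds for all large $M$, uniformly in $T$ and $\nu$. Note that $y^\gamma\to\infty$ and $\beta n\ge(\log M)^2$. In the first two steps we fix an arm and use the notation of Appendix~\ref{app:est}.

\smallskip\noindent\textbf{Step 1: all clients pass with probability $1-o(1)$.}
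If at least $(1-\gamma)n$ of the first $n$ samples lie within $y/4$ of $\mu_m$, then so does $c_m$, and the client passes. This fails with probability at most $2^n(y/4)^{-\gamma n}\le2^{-n}$. A union bound over clients and arms gives $KM2^{-n}=o(1)$.

\smallskip\noindent\textbf{Step 2: passing makes the estimate reliable.}
Let $V_m=e_m$ if client $m$ passes and $e_m>y$, and let $V_m=1$ otherwise. If $V_m>t\ge y$, then at least $(1-\gamma)n$ samples are farther than $t/2$ from $\mu_m$. Since $y^{\beta\gamma}\ge2^{1+\beta}$,
\[
\P(V_m>t)\le2^n(t/2)^{-\beta(1-\gamma)n}\le t^{-\beta(1-2\gamma)n}.
\]
Apply Lemma~\ref{lem:product} with $v_0=y$, $b=\beta(1-2\gamma)n$, $a=\beta(1-3\gamma)n$ and level $\ell_0$. Its last term is at most $\gamma^{-1}My^{-\beta\gamma n}\le1$. So, with probability at least $1-e^{-\ell_0}$,
\[
\sum_m\log V_m\le\frac{\ell_0+1}a\le\frac{1-4\gamma}{1-3\gamma}\log M\le(1-\gamma)\log M .
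\]
A sum of numbers that are all at least $2$ is at most their product. On this event, if all clients pass, then $\sum_{m:e_m>y}e_m\le M^{1-\gamma}$.

Next condition on the first $n$ samples, and apply Lemma~\ref{lem:clip} to the other $n'$. Here $z=\ell_0/(n'M)\le\beta(\log M)^{3/2}/M$, so its bound is $O(M^{-\epsilon/4})$. Thus, outside an event of probability $3e^{-\ell_0}$, if all clients pass then
\[
|\hat\mu-\mu|\le3M^{-\gamma}+O(M^{-\epsilon/4})\le\eta_0 .
\]

\noindent\textbf{Step 3: regret.}
The screening pulls cost
\[
M(n+n')\sum_k\Delta_k=(1+o(1))\frac{M\log T}{\beta\log M}\sum_k\Delta_k .
\]
Since $\sum_k\Delta_k\ge\Delta_0$, it remains to show that all other costs are $o(M\log T/\log M)$. By Lemmas~\ref{lem:flood} and~\ref{lem:wait}, waiting for the screening reports costs $O(M\log M)$, which is small enough because $\log T\ge(\log M)^3$. The screening samples then determine one of three cases.
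\begin{itemize}
\item All clients pass on all arms, and all estimates have error at most $\eta_0$. Since $4\eta_0<\Delta_0$, only optimal arms are kept, and there is no further regret.
\item All clients pass on all arms, but some estimate has a larger error. By Step 2 this has probability at most $3Ke^{-\ell_0}=1/T$, so it contributes at most $M$.
\item Some client fails on some arm. By Step 1 this has probability $o(1)$. The clients then run HT-PE on all arms with fresh samples. The proof of Theorem~\ref{thm:upper} applies conditionally on the screening samples, with $r^2$ replaced by $(r+1)^2\le4r^2$ to account for the extra phase. The conditional regret is thus $O(M\log T/\log M)$, and this case contributes $o(M\log T/\log M)$.
\end{itemize}
This proves (b). \qed

\end{document}
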